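# A Sharp Harmonic-Measure Threshold for Causal Reconstruction of Ergodic Faults Through a Non-minimum Phase Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which faults can be reconstructed exactly and causally through a non-minimum phase zero. The fault is a scalar stationary ergodic process with finite variance and known law, and the estimator may be nonlinear. A real zero, or a conjugate pair, *hides* the fault if reconstruction through it is impossible. We prove that, after a Lebesgue null set is discarded, the harmonic measure of the hiding zeros is at most the lower information dimension rate of the fault. If that rate vanishes, the entire hiding set has zero logarithmic capacity. Both results are sharp: every conjugation-invariant compact set of non-minimum phase zeros hides a fault whose upper rate is at most the harmonic measure of the set. For a finite union of discs and real intervals, the harmonic measure is therefore exactly the least rate of a fault that all of its zeros hide. We also obtain a probabilistic guarantee for MIMO systems with several independently drawn non-minimum phase zeros.

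## 1. Introduction

Inversion-based fault estimation treats a fault as an unknown input and recovers it from the measurements. Its basic obstacle is a transmission zero outside the unit circle. Such a zero admits an input that is exponentially small in the remote past, is of order one at present, and leaves no trace in the output. Naderi and Khorasani [1] overcame this obstacle for step and ramp faults and asked for an extension to broader categories. We ask how rich a fault can be before the obstacle returns.

The classical theory of inversion includes the work of Sain and Massey [2] and Moylan [3]. For unrestricted inputs, convergence with a fixed delay requires stable zeros; see [5] for a recent data-driven treatment. Unstable zeros can be handled approximately with a long delay [4]. In linear Gaussian filtering, the minimum phase condition governs whether the error vanishes with the noise [6]. Van Handel [7] identified this property, for stationary Markov signals, with measurability of the signal with respect to the past noiseless output. We use that notion of reconstruction. Kanter [8] bounded the advantage of nonlinear prediction for moving averages of independent variables, and Poe, Mallada and Vidal [9] characterized left invertibility for sparse inputs. Information dimensions of general processes [10] govern compressed sensing with large random matrices [11]. These results do not describe which zeros obstruct the causal recovery of a general process.

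We relate that set of zeros to the information dimension rate $d\in[0,1]$, which is the number of real degrees of freedom per sample. *First*, if $d=0$, the hiding zeros form a polar set. *Second*, for every $d$, their harmonic measure is at most $d$ once a null set is removed. Harmonic measure here is the probability that Brownian motion started at infinity reaches the set before the unit circle. *Third*, both bounds are attained. In particular, a fault of arbitrarily small positive rate can be hidden by an open set of zeros. No independence, mixing rate or parametric model is assumed, and every finite window of the fault may have a density.

The results have limits. They concern the existence of an estimator for a known fault law and give no efficient design. The sharp statements are for one real zero or one conjugate pair. For several zeros we prove a sufficient condition.

Several ideas have precedents. Harmonic measure enters through a discrete form of Nevanlinna's two-constants theorem. Lemma 4 is related to the restricted projection theorem for the moment curve of Gan, Guo and Wang [12]. Our proof does not use that theorem. It compares conditional laws along nearby directions, in the spirit of [13], and averages over scales, as in [14]. The comparison of digit expansions with Gaussian vectors in Theorem 3 is in the spirit of [15].

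Section 2 states the problems and Section 3 fixes notation. Section 4 contains the main results, and Section 5 applies them to MIMO fault estimation. Section 6 gives three examples. The proofs are in the appendices.

## 2. Problem Statement

### 2.1 Problem 1: Input reconstruction through one zero

Let $q$ be the delay operator, $qf(k)=f(k-1)$, and let $\mathbb D$ be the open unit disc. We label a zero $z$ with $|z|>1$ by its reciprocal $a=1/z\in\mathbb D\setminus\{0\}$. Consider the system

$$y_a=\pi_a(q)f,\qquad \pi_a(q)=\begin{cases}q-a,&a\in\mathbb R,\\ (q-a)(q-\bar a),&a\notin\mathbb R.\end{cases}\tag{1}$$

**Assumption A.** The process $(f(k))_{k\in\mathbb Z}$ is real, stationary and ergodic, and $\mathbb Ef(0)^2<\infty$.

**Definition 1.** The point $a$ *hides* $f$ if $f(0)$ is not almost surely equal to a measurable function of $(y_a(k))_{k\le0}$. The set of hiding points is $\mathcal E(f)$.

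A finite delay does not change this definition. If $(f(k))_{k\le0}$ is determined by the output up to time $T$, then (1) also determines $f(1),\dots,f(T)$. The problem is to determine how large $\mathcal E(f)$ can be.

### 2.2 Problem 2: Fault estimation for MIMO systems

Consider

$$x(k+1)=Ax(k)+Bu(k)+Lf(k),\qquad y(k)=Cx(k)+Du(k)+Ef(k),\tag{2}$$

where $x\in\mathbb R^n$ and $f\in\mathbb R^p$. The signals $u,y$ are known and $x(0)$ is not.

**Assumption B.**

1. The pair $(A,C)$ is observable, and $C(zI-A)^{-1}L+E$ has normal rank $p$.
2. The process $f$ is stationary, and each channel satisfies Assumption A.
3. No centered channel has a spectral atom at a transmission zero on the unit circle.

The problem is to recover $f$ in steady state with a fixed delay.

## 3. Notations

Logarithms are natural. Let $H_M(f)$ be the entropy rate of the integer process $\lfloor e^Mf(k)\rfloor$. The lower and upper *information dimension rates* [10] are

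$$\underline d(f)=\liminf_{M\to\infty}\frac{H_M(f)}M,\qquad \overline d(f)=\limsup_{M\to\infty}\frac{H_M(f)}M .$$

An integer variable with bounded second moment has bounded entropy. Hence a jointly stationary perturbation of size $O(e^{-M})$ in $L^2$ changes $H_M$ by $O(1)$. Entropy rate does not increase under stationary codings, so an FIR filter increases neither rate.

For a Borel set $K\subset\mathbb D\setminus\{0\}$, let $\omega(K)$ be the probability that planar Brownian motion from $0$ hits $K$ before the unit circle. We call $K$ *symmetric* if it is invariant under conjugation. We call it *negligible* if it has zero area and $K\cap\mathbb R$ has zero length.

We use the following classical facts [16], [17]. The quantity $\omega(K)$ is the supremum of its values on compact subsets. It vanishes exactly when $K$ is *polar*, that is, of zero logarithmic capacity. Put
$$g(a,a')=\log\left|\frac{1-\bar a'a}{a-a'}\right|.$$
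A nonpolar compact set $K$ carries a Green equilibrium probability measure $\mu$ with energy $\Lambda\in(0,\infty)$, and

$$\int g(a,a')\,d\mu(a')\le\Lambda\quad(a\in\mathbb D),\qquad \int\log\frac1{|a|}\,d\mu(a)=\Lambda\,\omega(K).\tag{3}$$

The inequality is an equality in the interior of $K$. If $K$ is symmetric, so is $\mu$.

Write $F=(f(0),f(-1),\dots)$, and put
$$k_a=(1,a,a^2,\dots),\qquad e_j(a)=\partial_a^jk_a/j!.$$
The field $\mathbb F$ is $\mathbb R$ when $a$ is real and $\mathbb C$ otherwise. A standard Gaussian in $\mathbb F$ has independent standard normal real coordinates.

We identify real $\ell^2$ with the real Hardy space through $x\mapsto\sum x_i\zeta^i$. For a finite Blaschke product $\Theta$ with real coefficients, $\mathcal K_\Theta=\ell^2\ominus\Theta\ell^2$ has dimension $\deg\Theta$. Put
$$b_a(\zeta)=\frac{(\zeta-a)(\zeta-\bar a)}{(1-\bar a\zeta)(1-a\zeta)}.$$
For nonreal $a$, the space $\mathcal K_{b_a^m}$ is spanned by the real and imaginary parts of $e_j(a)$, $j<m$. For real $a$, it is spanned by $e_j(a)$, $j<2m$.

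Let $W$ be a sequence of independent standard normal variables, and put $V=F+e^{-M}W$. Auxiliary Gaussian variables are always independent of everything else. For a centered finite-dimensional Gaussian vector $U$ in $\ell^2$, define

$$\Delta_M(U)=I(U;V+U)=\lim_{n\to\infty}\big[h((V+U)^n)-h(V^n)\big].$$

Here $I$ is mutual information, $h$ is differential entropy, and the superscript selects the first $n$ coordinates. We have $\Delta_M(U+U')=\Delta_M(U)+I(U';V+U+U')$. Data processing therefore gives the sum inequality [18]

$$\Delta_M(U)\le\Delta_M(U+U')\le\Delta_M(U)+\Delta_M(U').\tag{4}$$

If $U=\sum w_iu_i$ with independent standard normal $w_i$, then de Bruijn's identity [19] and martingale convergence give

$$\Delta_M(U)=\int_0^\infty\sum_i\mathbb E\big(\mathbb E[w_i\mid V+e^{-s}U]\big)^2\,ds.\tag{5}$$

The part $s\ge M$ of this integral equals $\Delta_M(e^{-M}U)$, which is at most $\frac12\mathbb E\|U\|^2$.

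When $U$ is standard Gaussian on $\mathcal K_{b_a^m}$, we write $\Delta_M(a,m)$. Conditioning on $F$ shows that $\Delta_M(a,m)\le m(2M+1)$. This quantity is an increasing limit of continuous functions of $a$, so it is Borel. The set $\mathcal E(f)$ is also Borel, because the least mean square error is an infimum over countably many bounded Lipschitz finite-window estimators.

Finally, $\mathrm{TV}$ denotes total variation distance. Translating a Gaussian measure by $u$ changes it in $\mathrm{TV}$ by at most the Cameron–Martin norm of $u$ [20].

## 4. Input Reconstruction Through a Non-minimum Phase Zero

The quantity $\Delta_M(a,m)$ measures how visible the modes at $a$ are when they are added to the fault at resolution $e^{-M}$. We show that modes at hiding points are hard to see. We then add of order $M$ such modes at once. By potential theory, their sum makes the most recent samples unpredictable, and this is visible unless the fault was already equally unpredictable.

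The first lemma supplies indistinguishable pairs of faults at every scale.

**Lemma 1.** *Let Assumption A hold and let $T\ge0$. Let $f'$ be a conditionally independent copy of $f$ given $(y_a(k))_{k\le T}$. Then $(F,F')$ is exchangeable and*
$$F'-F=\operatorname{Re}(\xi a^Tk_a),$$
*where the law of $\xi\in\mathbb F$ does not depend on $T$. If $a\in\mathcal E(f)$, then $\xi\ne0$ almost surely.*

*Proof.* See Appendix A.

The second lemma turns a bound on visibility into a bound on the rate.

**Lemma 2.** *Let Assumption A hold. Let $K\subset\mathbb D\setminus\{0\}$ be compact, symmetric and nonpolar, with $\Lambda$ as in (3). Put $\bar\theta=\Lambda\omega(K)$ and $\theta^*=\max_K\log(1/|a|)$, and fix $m\ge1$. Suppose that, along a sequence $M\to\infty$,*
$$\frac{H_M(f)}M\to d,\qquad \limsup\frac{\Delta_M(a,m)}{2mM}\le\gamma\quad\text{for every }a\in K.$$
*Then*
$$(\alpha\bar\theta-d)(1-\alpha\Lambda)\le\alpha\gamma\theta^*\qquad\text{for }0<\alpha<1/\Lambda.\tag{6}$$

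*Proof.* See Appendix B.

### 4.1 Faults of zero rate

Here any strict improvement on the trivial value $\gamma=1$ is enough.

**Lemma 3.** *Under Assumption A, $\limsup_{M\to\infty}\Delta_M(a,1)/(2M)<1$ for every $a\in\mathcal E(f)$.*

**Theorem 1.** *Let Assumption A hold. If $\underline d(f)=0$, then $\mathcal E(f)$ is polar. In particular, it has Hausdorff dimension zero.*

*Proof.* Both statements are proved in Appendix C.

### 4.2 Faults of arbitrary rate

The sharp constant requires $\gamma\to0$. The next lemma is the main step. For most hiding points, a space of $2m$ modes is no more visible than three fully visible modes, however large $m$ is.

**Lemma 4.** *Let Assumption A hold and fix $m\ge1$. As $M\to\infty$,*
$$\big(\Delta_M(a,m)/M-3\big)_+\longrightarrow0$$
*in measure on $\mathcal E(f)$, both for area and for length on the real axis.*

*Proof.* See Appendix D.

**Theorem 2.** *Under Assumption A, there is a negligible Borel set $\mathcal N$ such that*
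$$\omega\big(\mathcal E(f)\setminus\mathcal N\big)\le\underline d(f).\tag{7}$$

*Proof.* See Appendix E.

### 4.3 Sharpness

**Theorem 3.** *For every symmetric compact set $K\subset\mathbb D\setminus\{0\}$, there is a mixing process $f$ satisfying Assumption A such that*
$$K\subset\mathcal E(f),\qquad \overline d(f)\le\omega(K).$$

*Proof.* See Appendix F.

**Corollary 1.** *Let $K\subset\mathbb D\setminus\{0\}$ be symmetric and compact, and consider faults satisfying Assumption A.*

1. *Some fault of rate zero is hidden by every point of $K$ if and only if $K$ is polar.*
2. *If $K$ is a finite union of nondegenerate closed discs and real intervals, then*
$$\min_{f:\,K\subset\mathcal E(f)}\underline d(f)=\min_{f:\,K\subset\mathcal E(f)}\overline d(f)=\omega(K).$$
*For such $K$, every fault with $\underline d(f)<\omega(K)$ is reconstructible through a non-negligible set of points of $K$.*

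*Proof.* See Appendix G.

## 5. Fault Estimation for Non-minimum Phase MIMO Systems

Choose $K_0$ so that $A_0=A-K_0C$ is nilpotent, and form the residual
$$r=y-C\hat x-Du,\qquad \hat x(k+1)=A\hat x(k)+Bu(k)+K_0r(k).$$
After $n$ steps, for every initial state,

$$r=N(q)f,\qquad N(q)=E+\sum_{i=1}^nCA_0^{i-1}(L-K_0E)q^i.\tag{8}$$

We call $f$ *reconstructible with delay $T$* if $f(0)$ is almost surely a measurable function of the stationary residual (8) up to time $T$. Write the last invariant factor of $N$ as $q^{n_0}\pi(q)$, with $\pi(0)\ne0$.

**Theorem 4.** *Consider systems (2) satisfying Assumption B.*

1. *If $p=1$ and a transmission zero $z$ satisfies $1/z\in\mathcal E(f)$, then $f$ is not reconstructible with any finite delay.*
2. *Suppose that every channel has lower rate at most $d$. Let $\nu$ be a probability measure on $\{0<|a|\le\rho\}$, $\rho<1$, that vanishes on negligible sets and satisfies $\sup_a\int g(a,a')\,d\nu(a')\le\Gamma<\infty$. Draw $a_1,\dots,a_J$ independently from $\nu$. With probability at least*
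$$1-\frac{pJ\Gamma d}{\log(1/\rho)},$$
*the fault is reconstructible with delay $n_0$ through every such system whose zeros outside the closed unit disc are simple and consist of the $1/a_i$ and their conjugates.*

*Proof.* See Appendix H.

**Remark 1.** Reconstruction in this sense tolerates small noise. For each $\varepsilon>0$, the reconstructing function is within $\varepsilon$ in $L^2$ of a Lipschitz function of finitely many residuals. Process and measurement noise of root mean square size $\sigma$ enter $r$ through an FIR filter. The root mean square error is thus at most $\varepsilon+C_\varepsilon\sigma$.

## 6. Three Case Studies

For the *first case*, take the zero $z=1.5$ of the first example in [1] and let it range over $|z-1.5|\le0.1$. The reciprocals form the disc
$$\left|\frac{a-a_0}{1-a_0a}\right|\le\varrho,\qquad a_0\approx0.672,\quad\varrho\approx0.0812.$$
Its harmonic measure is $\log a_0/\log\varrho\approx0.158$. A fault of exactly this rate is hidden by the whole disc, and no fault of smaller rate is.

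For instance, add a Gaussian drift whose spectral density occupies 10% of the band to bursts that are active 5% of the time. If the two are jointly stationary and ergodic with finite variance, the upper rate of the sum is at most $0.15$. This follows from the Gaussian formula in [10] and subadditivity of entropy. The sum is therefore reconstructible through a non-negligible part of the disc.

For the *second case*, take an annulus $1<R_1\le|z|\le R_2$ with $R_1<R_2$. It separates infinity from the unit circle, so its harmonic measure is one. However thin it is, it contains zeros through which any given fault satisfying Assumption A and $\underline d(f)<1$ is reconstructible.

The *third case* shows that $\mathcal N$ cannot be omitted from (7). Choose the even or the odd times by a fair coin. Let $f$ be Gaussian white noise at these times and zero at the others. This process is stationary and ergodic, with rate $1/2$. For $a=it$, the filter $q^2+t^2$ annihilates a square-summable past supported on the even times. When those times are active, this past is a Cameron–Martin direction, so $a$ hides $f$. The hiding set thus contains the punctured imaginary diameter, whose harmonic measure is one.

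## 7. Conclusion

For a scalar stationary ergodic fault of finite variance, the information dimension rate bounds the harmonic measure of the hiding zeros, up to a negligible set. At rate zero the hiding set is polar. Both statements are sharp. We leave open whether the negligible set can be omitted when only real zeros are considered, and what the sharp bound is for several zeros acting together.

## References

[1] E. Naderi and K. Khorasani, "Inversion-based actuator fault estimation from I/O data for minimum and non-minimum phase MIMO systems," arXiv:1606.06224.

[2] M. Sain and J. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Automat. Control* 14, 1969.

[3] P. Moylan, "Stable inversion of linear systems," *IEEE Trans. Automat. Control* 22, 1977.

[4] G. Marro and E. Zattoni, "Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: geometric methods," *Automatica* 46, 2010.

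[5] E. Breukelman, T. Shinohara, J. Lee and H. Sandberg, "Data-driven unknown input reconstruction for MIMO systems with convergence guarantees," arXiv:2604.08018.

[6] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automat. Control* 17, 1972.

[7] R. van Handel, "When do nonlinear filters achieve maximal accuracy?" arXiv:0901.1084.

[8] M. Kanter, "Lower bounds for nonlinear prediction error in moving average processes," *Ann. Probab.* 7, 1979.

[9] K. Poe, E. Mallada and R. Vidal, "Invertibility of discrete-time linear systems with sparse inputs," arXiv:2403.20294.

[10] B. Geiger and T. Koch, "On the information dimension of stochastic processes," arXiv:1702.00645.

[11] Y. Gutman and A. Śpiewak, "Optimal compressed sensing for mixing stochastic processes," arXiv:2507.23175.

[12] S. Gan, S. Guo and H. Wang, "A restricted projection problem for fractal sets in $\mathbb R^n$," *Cambridge J. Math.* 12, 2024.

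[13] M. Einsiedler and A. Katok, "Invariant measures on $G/\Gamma$ for split simple Lie groups," *Comm. Pure Appl. Math.* 56, 2003.

[14] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.* 175, 2012.

[15] E. Breuillard and P. Varjú, "Entropy of Bernoulli convolutions and uniform exponential growth of linear groups," *J. Anal. Math.* 140, 2020.

[16] S. Port and C. Stone, *Brownian Motion and Classical Potential Theory*, Academic Press, 1978.

[17] E. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[18] M. Madiman, "On the entropy of sums," *IEEE Information Theory Workshop*, 2008.

[19] A. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control* 2, 1959.

[20] V. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

## Appendix A: Proof of Lemma 1

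The difference $f'-f$ solves $\pi_a(q)(f'-f)=0$ up to time $T$. Hence $f'(T-i)-f(T-i)=\operatorname{Re}(\xi a^i)$ for all $i\ge0$ and a unique $\xi\in\mathbb F$. By stationarity, the law of $\xi$ does not depend on $T$. It has finite second moment. Exchangeability holds by construction.

Let $\mathcal G_T=\sigma(y_a(k):k\le T)$ and $Y=(f(0),f(-1))$. Since $\xi a^T\to0$ in $L^2$, the conditional variance of $Y$ given $\mathcal G_T$ tends to zero. Thus $Y$ is $\mathcal G_\infty$-measurable.

Let $p_T$ be the mass that the conditional law of $Y$ given $\mathcal G_T$ assigns to the realized value of $Y$. Given $\mathcal G_T$, the vectors $Y$ and $(f(T),f(T-1))$ determine each other. Hence $(p_T)$ is stationary and ergodic.

Enumerate the atoms of the conditional law given $\mathcal G_0$ by $\mathcal G_0$-measurable variables $Y_i$. On $\{Y=Y_i\}$, martingale convergence gives
$$p_T=\mathbb P(Y=Y_i\mid\mathcal G_T)\to1.$$
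If $\mathbb P(p_0>0)>0$, the ergodic theorem therefore forces $\mathbb Ep_0=1$, and $a$ does not hide $f$. For a hiding point, it follows that $\mathbb P(\xi=0)=\mathbb Ep_0=0$. ∎

## Appendix B: Proof of Lemma 2

**Choice of points.** Fix $\eta>0$ with $\alpha(\Lambda+3\eta)<1$. Draw $N=\lfloor\alpha M/(2m)\rfloor$ independent points $a_i$ from $\mu$, and write $b_i=b_{a_i}$. Retain the index $i$ if
$$\sum_{l\ne i}\log\frac1{|b_l(a_i)|}\le2N(\Lambda+\eta),\qquad \max_{l\ne i}\log\frac1{|b_l(a_i)|}\le\eta N.$$
Given $a_i$, the summands are nonnegative, independent and identically distributed. Their mean is at most $2\Lambda$ by (3). Each index is therefore retained with probability tending to one.

The functions $\log(1/|a|)$ and $\Delta_M(a,m)/M$ are uniformly bounded on $K$. By Chebyshev's inequality and the reverse Fatou lemma, we can fix realizations for which the retained points satisfy

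$$\sum_i\Delta_M(a_i,m)\le(\alpha\gamma+o(1))M^2,\qquad \log\frac1{|\Theta(0)|}=(\alpha\bar\theta+o(1))M,\tag{9}$$

where $\Theta=\prod_ib_i^m$. From now on, indices refer to retained points. Let $P_i$ be the orthogonal projection onto $\mathcal K_{b_i^m}$, and put
$$j^*=\big\lfloor(1-\alpha(\Lambda+3\eta))M/\theta^*\big\rfloor.$$

**An interpolation bound.** We claim that, for large $M$, every real polynomial $p=\zeta^j+O(\zeta^{j+1})$ with $j<j^*$ satisfies

$$|\Theta(0)|^{-1}\le\|p\|+e^M\max_i\|P_ip\|.\tag{10}$$

Let $\Omega_i$ be the neighborhood of $\{a_i,\bar a_i\}$ of radius $\varrho=N^{-2}e^{-\eta N}$. By the second retention condition, distinct pairs are at distance at least a constant times $e^{-\eta N}$. Thus the $\Omega_i$ are disjoint. On $\partial\Omega_i$ we have $|b_i|\ge\varrho^2/4$, and $|b_l|\ge(1-O(N^{-2}))|b_l(a_i)|$ for $l\ne i$. Consequently, on $\partial\Omega_i$,
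$$|\zeta^{j+1}\Theta(\zeta)|^{-1}\le\exp\big(\theta^*j+\alpha M(\Lambda+2\eta)+O(\log M)\big)=o(e^M).$$

Apply the residue theorem to $p/(\zeta^{j+1}\Theta)$. Its residue at zero is $1/\Theta(0)$, and the unit circle contributes at most $\|p\|$. In the integral over $\partial\Omega_i$ we may replace $p$ by $P_ip$, because their difference is divisible by $b_i^m$. On this contour $|P_ip|=O(\|P_ip\|)$, and the contours have bounded total length. This proves (10).

**Entropy comparison.** Let $U=\sum_iU_i$, with independent standard Gaussians $U_i$ on $\mathcal K_{b_i^m}$. Consider the error in predicting coordinate $j$ of $e^{-M}W+U$ from coordinates $j+1,\dots,n-1$. Its variance has the form
$$e^{-2M}\|p\|^2+\sum_i\|P_ip\|^2$$
with $p=\zeta^j+O(\zeta^{j+1})$. For $j<j^*$, this is at least $e^{-2M}/(2\Theta(0)^2)$ by (10).

Expand $h((V+U)^n)$ and $h(V^n)$ by the chain rule, conditioning each coordinate on those of larger index. For $j\ge j^*$, further conditioning on $U$ shows that the term for $V+U$ is at least the term for $V$. For $j<j^*$, further conditioning on $F$ bounds it below by
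$$\tfrac12\log(2\pi e)-M+\log\frac1{|\Theta(0)|}-\tfrac12\log2.$$
As $n\to\infty$, the corresponding term for $V$ tends to the differential entropy rate of $V$. Conditioning on the quantized fault shows that this rate is at most $H_M(f)-M+O(1)$. Therefore
$$j^*\Big(\log\frac1{|\Theta(0)|}-H_M(f)-O(1)\Big)\le\Delta_M(U)\le\sum_i\Delta_M(a_i,m),$$
where the last step uses (4). Divide by $M^2$, apply (9), and let $\eta\to0$. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 1

Let $U=\operatorname{Re}(wk_a)$, where $w$ is standard Gaussian in $\mathbb F$ with density $\phi$. For $s\ge0$, apply Lemma 1 with the least $T$ such that $|a|^T\le e^{-s}$. Then
$$F'=F+e^{-s}\operatorname{Re}(ck_a),\qquad |a||\xi|\le|c|\le|\xi|.$$
The triples $(F,w,W)$ and $(F',w-c,W)$ produce the same observation $V+e^{-s}U$. Since $F'$ has the law of $F$, every estimator $\hat w$ based on this observation satisfies

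$$\begin{aligned}2\,\mathbb E|\hat w-w|^2&=\mathbb E\int\big(|\hat w-w|^2\phi(w)+|\hat w-w+c|^2\phi(w-c)\big)\,dw\\&\ge\tfrac12\,\mathbb E\Big[|c|^2\int\min\{\phi(w),\phi(w-c)\}\,dw\Big].\end{aligned}$$

The last expression has a positive lower bound independent of $s$. By (5), there is $\delta>0$ with
$$\Delta_M(U)\le(\dim_{\mathbb R}\mathbb F-\delta)M+O(1).$$
For real $a$, add an independent Gaussian multiple of $e_1(a)$, at a cost of at most $M+O(1)$. In both cases we now have a nondegenerate Gaussian on $\mathcal K_{b_a}$. A fixed multiple of it dominates the standard Gaussian in covariance, and by (5) this rescaling costs $O(1)$. By (4), $\Delta_M(a,1)\le(2-\delta)M+O(1)$. This proves Lemma 3.

For Theorem 1, choose a sequence along which $H_M(f)/M\to0$. By Lemma 3, $\mathcal E(f)$ is covered by countably many symmetric Borel sets on each of which
$$\limsup\frac{\Delta_M(a,1)}{2M}\le\gamma,\qquad\theta_1\le\log\frac1{|a|}\le\theta_2,$$
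with positive rational parameters satisfying $\gamma\theta_2<\theta_1$. If one of these sets were nonpolar, it would contain a symmetric nonpolar compact set. Apply (6) to that set with $d=0$, divide by $\alpha$, and let $\alpha\to0$. We obtain
$$\theta_1\le\bar\theta\le\gamma\theta^*\le\gamma\theta_2,$$
a contradiction. ∎

## Appendix D: Proof of Lemma 4

Fix a closed dyadic interval $Q\subset(-1,1)\setminus\{0\}$, or a closed dyadic square $Q\subset\mathbb D\setminus\mathbb R$. Equip it with normalized Lebesgue measure. Countably many such sets cover the punctured disc, so it suffices to work on $Q\cap\mathcal E(f)$. In this proof, constants $C$ depend only on $Q$ and $m$.

Put $J=12m^2$. Let $\mathcal T_M$ be the set of integers $\tau$ for which $\ell=2^{-\tau}$ satisfies
$$e^{-3M/J}\le\ell\le e^{-2M/J}.$$
Then $|\mathcal T_M|\to\infty$. For a function on $Q$, a superscript $\tau$ denotes its average over dyadic cells of side $2^{-\tau}$.

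**Step 1: Noise adapted to a cell.** Let $R$ be such a cell, with center $a_R$. With independent standard Gaussians $w_j\in\mathbb F$, define
$$U_R=\sum_{j<J}\ell^j\operatorname{Re}(w_je_j(a_R)),\qquad G_s=e^{-M}W+e^{-s}U_R\quad(s\ge0).$$
Let $\|\cdot\|_s$ be the Cameron–Martin norm of $G_s$, extended to complex vectors. For $a=a_R+\ell x\in R$, Taylor expansion gives

$$u(a):=e^{-s}k_a=\sum_{j<J}x^ju_j+\vartheta(x),\qquad u_j=e^{-s}\ell^je_j(a_R).\tag{11}$$

We have $\|u_j\|_s\le2$. The remainder and each of its fixed derivatives in $x$ are $O(\ell^J)$ in $\ell^2$. They are therefore $O(e^{-M})$ in $\|\cdot\|_s$.

Differentiating (11) at $s=0$ shows that $\|\ell^ie_i(a)\|_0\le C$ for $i<2m$. Every unit vector of $\mathcal K_{b_a^m}$ thus has $\|\cdot\|_0$-norm at most $C\ell^{-2m}$. For a standard Gaussian $U$ on this space,
$$I(U;G_0+U)\le m\log(1+C\ell^{-4m})\le M+C.$$
By (4) and data processing, $\Delta_M(a,m)\le\Delta_M(U_R)+M+C$. In (5), the variable $w_0$ contributes at most $2M$ over $[0,M]$. Hence

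$$\Delta_M(a,m)\le3M+C+\int_0^M\sum_w\mathbb E\hat w^2\,ds,\qquad\hat w=\mathbb E[w\mid F+G_s],\tag{12}$$

where $w$ runs over the real coordinates of $w_1,\dots,w_{J-1}$.

Fix one such coordinate, belonging to $w_j$, and put $\eta(s,R)=\mathbb E|\hat w|$. Since $\mathbb E\hat w^4\le3$, Hölder's inequality gives $\mathbb E\hat w^2\le3^{1/3}\eta(s,R)^{2/3}$. It is therefore enough to prove

$$\sup_{s\ge0}\ \frac1{|\mathcal T_M|}\sum_{\tau\in\mathcal T_M}\int_{Q\cap\mathcal E(f)}\eta(s,R_\tau(a))\,da\longrightarrow0,\tag{13}$$

where $R_\tau(a)$ is the cell containing $a$.

Write $\operatorname{sign}\hat w=\psi(F+G_s)$ with $\psi$ Borel and $|\psi|\le1$. For a deterministic sequence $X$, put $Z(X)=\mathbb E\psi(X+G_s)$. By the Cameron–Martin formula, $Z$ is smooth along $\ell^2$, and
$$|Z|\le1,\qquad|DZ(X)v|\le\|v\|_s,\qquad|D^2Z(X)(v,v')|\le2\|v\|_s\|v'\|_s.$$
Extend $DZ$ complex-linearly. Gaussian integration by parts in $w$ gives

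$$\eta(s,R)=\mathbb E[w\,\psi(F+G_s)]\le|\mathbb E\,DZ(F)u_j|.\tag{14}$$

**Step 2: Indistinguishable pairs at scale $e^{-s}$.** Fix $\varepsilon\in(0,1/2)$. For each $a\in Q$, apply Lemma 1 with the least $T$ such that $|a|^T\le\varepsilon^2e^{-s}$. This gives an exchangeable pair with
$$F'=F+\operatorname{Re}(c\,u(a)),\qquad |a|\varepsilon^2|\xi|\le|c|\le\varepsilon^2|\xi|.$$
Write $\mathbb E_a$ for expectation under its law. These laws can be chosen measurably for almost every $a$, by treating $a$ as an independent random variable and taking regular conditional distributions.

Choose a smooth radial function $0\le\chi\le1$ that equals one on $\{\varepsilon^3\le|c|\le\varepsilon\}$ and vanishes outside $\{\varepsilon^3/2\le|c|\le2\varepsilon\}$. Then
$$\mathbb E_a(1-\chi(c))\le\beta_\varepsilon(a):=\mathbb P_a\big(|\xi|\notin[\varepsilon/|a|,1/\varepsilon]\big).$$
The function $\beta_\varepsilon$ does not depend on $s$. By Lemma 1, it tends to zero on $\mathcal E(f)$ as $\varepsilon\to0$.

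Let $\mathcal H$ be the Hilbert space of square-integrable functions of $F$ with values in the Sobolev space $W^{2,2}(\mathbb F)$. Define
$$\kappa_a(\Psi)=\mathbb E_a\Psi(F,c),\qquad\Psi\in\mathcal H.$$
The law of $F$ does not depend on $a$, and $W^{2,2}$ embeds in the bounded continuous functions in dimensions one and two. Thus $\|\kappa_a\|_{\mathcal H^*}\le C$. The family $\kappa$ depends on $s$ and $\varepsilon$, but not on $\tau$. Orthogonality of martingale differences gives, for every integer $t\ge1$,

$$\sum_{\tau\in\mathcal T_M}\int_Q\|\kappa_a^{\tau+t}-\kappa_a^\tau\|^2\,da\le Ct.\tag{15}$$

**Step 3: Comparison of nearby zeros.** For $a'\in R$, put
$$\Psi_{a'}(F,c)=\frac{\chi(c)}c\Big[Z(F)+Z\big(F+\operatorname{Re}(c\,u(a'))\big)\Big].$$
The derivative bounds for $Z$ give $\|\Psi_{a'}\|_{\mathcal H}\le C_\varepsilon$. Under $\mathbb E_a$, the pairs $(F,c)$ and $(F+\operatorname{Re}(c\,u(a)),-c)$ have the same law. Since $\chi(c)/c$ is odd,

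$$\kappa_a(\Psi_{a'})=\mathbb E_a\frac{\chi(c)}c\Big[Z(F)-Z\big(F+\operatorname{Re}(c\,(u(a)-u(a')))\big)\Big].\tag{16}$$

Let $x,x'$ be the coordinates of $a,a'\in R$ in (11). The first-derivative bound in (16) gives $|\kappa_a(\Psi_{a'})|\le C|x-x'|$. Averaging over the cell of level $\tau+t$ that contains $a'$ yields

$$|\kappa^\tau_{a'}(\Psi_{a'})|\le C2^{-t}+C_\varepsilon\|\kappa_{a'}^{\tau+t}-\kappa_{a'}^\tau\|.\tag{17}$$

Next, expand (16) to first order. Since $|c|\le2\varepsilon$ on the support of $\chi$,

$$\begin{aligned}\kappa_a(\Psi_{a'})={}&\tfrac12\sum_{i=1}^{J-1}(x'^i-x^i)\,\mathbb E_a[\chi(c)DZ(F)u_i]\\&+\tfrac12\sum_{i=1}^{J-1}\overline{(x'^i-x^i)}\;\mathbb E_a\Big[\chi(c)\frac{\bar c}cDZ(F)\bar u_i\Big]+O(\varepsilon+e^{-M}).\end{aligned}$$

In the real case the two sums coincide. Average over $a\in R$. Up to the stated error, $\kappa_{a'}^\tau(\Psi_{a'})$ is a polynomial of degree less than $J$ in $x'$ and $\bar x'$, or in $x'$ alone in the real case. The coefficient of $x'^j$ is the average over $a\in R$ of $\mathbb E_a[\chi(c)DZ(F)u_j]$, multiplied by $1/2$ in the complex case.

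The coefficients of such a polynomial are bounded by a constant times its $L^1$ norm on the unit cell. Combining this fact with (14) and (17), we obtain

$$\eta(s,R)\le C(\varepsilon+e^{-M}+2^{-t})+\frac1{|R|}\int_R\Big(C\beta_\varepsilon(a)+C_\varepsilon\|\kappa_a^{\tau+t}-\kappa_a^\tau\|\Big)\,da.$$

**Step 4: Averaging.** By (15) and Cauchy–Schwarz, the left side of (13) is at most
$$C(\varepsilon+e^{-M}+2^{-t})+C\max_{\tau\in\mathcal T_M}\int_{Q\cap\mathcal E(f)}\beta_\varepsilon^\tau\,da+C_\varepsilon\sqrt{t/|\mathcal T_M|}.$$
We have $\beta_\varepsilon^\tau\to\beta_\varepsilon$ in $L^1(Q)$ as $\tau\to\infty$. Let $M\to\infty$, then $t\to\infty$, and finally $\varepsilon\to0$. This proves (13). ∎

## Appendix E: Proof of Theorem 2

Choose a sequence along which $H_M(f)/M\to\underline d(f)$. By Lemma 4 and a diagonal argument, we may pass to a subsequence for which
$$\mathcal E^*=\{a\in\mathcal E(f):\limsup\Delta_M(a,m)/M\le3\text{ for every }m\}$$
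differs from $\mathcal E(f)$ by a negligible set. The set $\mathcal E^*$ is Borel and symmetric.

Let $K\subset\mathcal E^*$ be compact, symmetric and nonpolar. Lemma 2 applies for every $m$, with $\gamma=3/(2m)$. Letting $m\to\infty$ in (6) gives
$$\underline d(f)\ge\alpha\Lambda\omega(K)\qquad\text{for every }\alpha<1/\Lambda.$$
Thus $\omega(K)\le\underline d(f)$. Inner regularity gives $\omega(\mathcal E^*)\le\underline d(f)$. ∎

## Appendix F: Proof of Theorem 3

We build $f$ from discrete random digits so that its past contains an almost Gaussian component that is smooth along every $\operatorname{Re}k_a$, $a\in K$. Assume that $K$ is nonempty, and write $\omega=\omega(K)$.

**Step 1: Blaschke products.** There are real finite Blaschke products $\Phi_l$, with zeros in a fixed compact subset of $\mathbb D\setminus\{0\}$, such that

$$\sup_K|\Phi_l|\le e^{-l},\qquad\log\frac1{|\Phi_l(0)|}\le(\omega+o(1))\,l.\tag{18}$$

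To see this, fix a small $\eta>0$. Take a small symmetric compact neighborhood $K'$ of $K$ with $\omega(K')\le\omega+\eta$. Its measure $\mu/\Lambda$ has Green potential one on $K$ and $\omega(K')$ at zero. By Dini's theorem, the potential remains at least $1-\eta$ on $K$ when $g$ is truncated at a sufficiently high level.

The truncated kernel is continuous. We can therefore replace $\mu/\Lambda$ by a symmetric, finitely supported measure on $K'$ with rational weights, whose potential is at least $1-2\eta$ on $K$ and at most $\omega+2\eta$ at zero. Clearing denominators gives a Blaschke product. Taking powers and letting $\eta\to0$ slowly gives (18).

The second bound in (18) implies $\deg\Phi_l=O(l)$. Below, $l\ge l_0$ with $l_0$ sufficiently large.

**Step 2: Digits for one product.** Fix $l$. Put $\beta=|\Phi_l(0)|$ and $\mathcal K=\mathcal K_{\Phi_l}$. Let $S$ be the backward shift on $\ell^2$, let $A=S|_{\mathcal K}$, and let $b=S\Phi_l\in\mathcal K$. For $x\in\mathcal K$ we have $A^Tx=\zeta x-\langle x,b\rangle\Phi_l$. Hence

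$$AA^T+bb^T=I,\qquad\|b\|^2=1-\beta^2,\qquad AA^T\succeq\beta^2I.\tag{19}$$

The eigenvalues of $A$ are the zeros of $\Phi_l$, so their moduli are at most a fixed $\rho<1$. The Schur form and $\|A\|\le1$ give
$$\|A^P\|\le\sum_{i<\dim\mathcal K}\binom Pi2^i\rho^{P-i}\le e^{-c_1P}\qquad(P\ge l^6),$$
with $c_1>0$ independent of $l$. For a sequence $v$, put
$$X(v)=\sum_{k\ge1}v(k)A^{k-1}b.$$
If the $v(k)$ are centered, independent and identically distributed, then (19) gives $\mathbb E\|X(v)\|^2=\mathbb Ev(0)^2\dim\mathcal K$.

Let the $v(k)$ be independent standard normals rounded to the nearest multiple of $\beta/P^2$. Let $G$ be standard Gaussian on $\mathcal K$. Without rounding, $AG+v(k)b$ would be standard Gaussian. By (19), rounding changes its law by at most $P^{-2}$ in $\mathrm{TV}$. Iterating, we find that
$$\sum_{k=1}^Pv(k)A^{k-1}b+A^PG$$
is within $1/P$ of a standard Gaussian in $\mathrm{TV}$. It differs from $X(v)$ by $O(\sqrt l\,e^{-c_1P})$ in $L^2$. Thus $X(v)$ can be coupled with a standard Gaussian so that their distance exceeds $e^{-c_1P/2}$ with probability at most $2/P$.

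We remove this remaining error by using finer digits. Take independent sequences $v_{l,n}(k)$, $k\in\mathbb Z$, of the above kind with $P=P_{l,n}=l^{6\cdot2^n}$, $n\ge0$. Put
$$\gamma_{l,0}=1,\qquad\gamma_{l,n+1}=e^{-\sqrt{P_{l,n}}},\qquad v_l=\sum_{n\ge0}\gamma_{l,n}v_{l,n}.$$
Use independent couplings $X(v_{l,n})=G_n+\delta_n$. Then
$$X(v_l)=\sum_n\gamma_{l,n}G_n',\qquad G_0'=G_0,\quad G_{n+1}'=G_{n+1}+\frac{\gamma_{l,n}}{\gamma_{l,n+1}}\delta_n.$$
Given the couplings up to index $n$, the vector $G'_{n+1}$ is a translated standard Gaussian. Summing the successive $\mathrm{TV}$ errors gives

$$\mathrm{TV}\big(X(v_l),\sigma_lG\big)\le\sum_n\Big(\frac2{P_{l,n}}+e^{\sqrt{P_{l,n}}-c_1P_{l,n}/2}\Big)\le l^{-2},\tag{20}$$

where $\sigma_l^2=\sum_n\gamma_{l,n}^2\in[1,2]$.

**Step 3: The fault.** Take all the sequences $v_{l,n}$ independent. Put $\Theta_{l_0-1}=1$ and
$$\Theta_l=\prod_{i=l_0}^l\Phi_i=\sum_{j\ge0}\Theta_{l,j}\zeta^j,\qquad\varepsilon_l=l\exp\Big(-\sum_{i=l_0}^{l-1}i\Big).$$
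Define

$$f(k)=\sum_{l\ge l_0}\varepsilon_l\sum_{j\ge0}\Theta_{l,j}\,v_l(k+j).\tag{21}$$

The series converges in $L^2$ because $\|\Theta_l\|=1$. The process is a stationary function of an independent, identically distributed sequence, so it is mixing.

**Step 4: Every point of $K$ hides $f$.** Split $F=F^-+Y$, where $F^-$ depends on the digits at times $k\le0$. The remaining part is independent of $F^-$ and equals
$$Y=\sum_l\varepsilon_l\sum_{k\ge1}v_l(k)S^k\Theta_l.$$
Its $l$th term lies in $\mathcal K_{\Theta_l}$ and has mean square norm $O(\varepsilon_l^2l^2)$.

A nonzero holomorphic function cannot be divisible by every $\Theta_l$. Therefore
$$\ell^2=\bigoplus_{l\ge l_0}\Theta_{l-1}\mathcal K_{\Phi_l}.$$
For $x\in\mathcal K_{\Phi_l}$, we have $\langle S^k\Theta_l,\Theta_{l-1}x\rangle=\langle S^k\Phi_l,x\rangle$. Hence the $l$th component of $Y$ is
$$\varepsilon_l\Theta_{l-1}X(v_l)+R_l.$$
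Here $R_l$ depends only on the $v_i$ with $i>l$, and $\mathbb E\|R_l\|=O(\varepsilon_l\,l\,e^{-l})$. All later components also depend only on these $v_i$.

Condition on these sequences and apply (20). Doing so successively replaces any finite number of components by independent Gaussians. Total variation is the supremum of the total variations of these finite marginals. Thus, with independent standard Gaussians $G_l$ on $\mathcal K_{\Phi_l}$ and $Y^*=\sum_l\varepsilon_l\sigma_l\Theta_{l-1}G_l$,

$$\mathrm{TV}(Y,Y^*)\le\sum_{l\ge l_0}\big(l^{-2}+O(le^{-l})\big)\le\tfrac1{10}.\tag{22}$$

For $a\in K$, the $l$th component of $\operatorname{Re}k_a$ has norm $O(|\Theta_{l-1}(a)|)=O(\varepsilon_l/l)$. Therefore $\operatorname{Re}k_a$ lies in the Cameron–Martin space of $Y^*$.

Suppose that $a$ did not hide $f$. The Borel set of pasts on which the reconstruction formula holds would have probability one. It would be disjoint from each of its translates by $t\operatorname{Re}k_a$, $t\ne0$, since such a translation changes $f(0)$ and leaves the output unchanged.

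Fixing a suitable value of $F^-$, we would obtain a set with the same disjointness property and with $Y$-probability one. By (22), its $Y^*$-probability would be at least $0.9$. A sufficiently small translate would have $Y^*$-probability at least $0.8$, which is impossible. Hence $K\subset\mathcal E(f)$.

**Step 5: The rate.** Given a large $M$, let $l_M$ be the least $l$ with $\varepsilon_{l+1}\le e^{-M}$. Then $l_M=(1+o(1))\sqrt{2M}$. In (21), retain only the sequences $v_{l,n}$ with $l\le l_M$ and $\gamma_{l,n}\ge e^{-M}$. The discarded part has variance $O(e^{-2M})$. Thus $H_M(f)$ is at most $O(1)$ plus the sum of the entropies of the retained digits.

Each digit has entropy at most
$$\log\frac1{|\Phi_l(0)|}+2\log P_{l,n}+O(1).$$
By (18), the digits with $n=0$ contribute at most
$$\sum_{l\le l_M}(\omega+o(1))\,l=(\omega+o(1))M.$$
A retained digit with $n\ge1$ has $l\le M^{1/3}$, $P_{l,n}\le M^4$ and $n=O(\log M)$. These digits contribute $O(M^{2/3}\log M)$. Therefore $\overline d(f)\le\omega$. ∎

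## Appendix G: Proof of Corollary 1

Part 1 follows from Theorems 1 and 3.

For part 2, we first check that $\omega(K\setminus\mathcal N)=\omega(K)$ for every negligible Borel set $\mathcal N$. A Brownian path that hits one of the discs before the unit circle almost surely spends positive time in that disc before reaching the circle. It spends zero time in a set of zero area. Also, the law of its first hitting point on an interval is absolutely continuous with respect to length. These facts give the equality.

If $K\setminus\mathcal E(f)$ is negligible, Theorem 2 now gives $\underline d(f)\ge\omega(K)$. The process of Theorem 3 attains this bound for both rates. ∎

## Appendix H: Proof of Theorem 4

Output injection preserves the rank of the Rosenbrock matrix of the fault-to-output system. For $z\ne0$, this rank therefore equals $n+\operatorname{rank}N(1/z)$. The roots of $\pi$ are thus the reciprocals of the nonzero transmission zeros. The Smith form supplies a polynomial matrix $P$ with

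$$P(q)N(q)=q^{n_0}\pi(q)I_p.\tag{23}$$

For part 1, the column $N$ is divisible by $\pi_{1/z}$. The residual up to any time is a function of $y_{1/z}$ up to that time. The claim follows from Definition 1 and the observation after it.

For part 2, equation (23) determines $\pi(q)f_i$ up to time zero from the residual up to time $n_0$, for each channel $i$. We first remove each factor $1-zq$ with $|z|\le1$. Subtract the known mean, apply the causal filter $(1-tzq)^{-1}$, and let $t\uparrow1$. On the unit circle, $(1-z\zeta)/(1-tz\zeta)$ is bounded by two and tends to one except where $z\zeta=1$. Assumption B(3) gives convergence in $L^2$.

It remains to invert the chain
$$g_0=f_i,\qquad g_j=\pi_{a_j}(q)g_{j-1},\qquad1\le j\le J.$$
Given $a_1,\dots,a_{j-1}$, the process $g_{j-1}$ satisfies Assumption A and has lower rate at most $d$. Let $K$ be a compact subset of $\mathcal E(g_{j-1})\setminus\mathcal N$, with $\mathcal N$ from Theorem 2. The Green potential of $\nu|_K$ is at most $\Gamma$, is harmonic off $K$, and vanishes on the unit circle. Stopping Brownian motion on shrinking neighborhoods of $K$ gives
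$$\nu(K)\log(1/\rho)\le\int_K\log\frac1{|a|}\,d\nu(a)\le\Gamma\omega(K)\le\Gamma d.$$
Hence $a_j$ hides $g_{j-1}$ with probability at most $\Gamma d/\log(1/\rho)$. Take a union bound over the $pJ$ choices of channel and stage. Outside the resulting event, every chain can be inverted causally from $g_J$ back to $g_0$. ∎
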